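\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Pt}{\widetilde P_n}
\newcommand{\Pm}{\Pi_{\rm mem}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large\bf Convergence rates for LQR based stabilization of heat equations with advection and exponential memory}\\[2ex]
Claude. Autonomous unpublished manuscript
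\end{center}

\begin{abstract}
We study the Galerkin computation of LQR gains that give a prescribed decay rate $\omega$ to a heat equation with advection and memory. The domain is bounded and Lipschitz, the kernel is a finite positive sum of decaying exponentials, and the control may act in the interior or through the boundary flux. We assume that some bounded feedback achieves a rate greater than $\omega$, that the weights are coercive, and that the temperature and the memory variables are approximated in the same subspaces of $H^1$. For the one-dimensional model with one exponential and one interior actuator, Sistla and Natarajan proved that the gains converge, without a rate. We prove error bounds in terms of an elliptic approximation number $h_n$ of the subspaces. For the state weight $Q=I$, the gain error is $O(h_n)$ and exceeds the best approximation error by only $O(h_n^2)$, and the excess cost for zero initial history is $O(h_n^4)$. This holds although the Riccati operators do not converge in norm. For general $Q$ the Galerkin gains can converge arbitrarily slowly, and we give an explicit correction that restores the rate $O(h_n)$. For the one-dimensional model with $Q=I$ we identify the leading term of the error. In the example of Sistla and Natarajan, the cosine scheme has exact order $n^{-1/2}$, and adding two polynomials to the basis gives $O(n^{-3/2})$.
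\end{abstract}

\noindent{\bf Keywords}. Heat equation with memory, Galerkin approximation, Riccati equation, convergence rate, noncompact resolvent, boundary control

\section{Introduction}

In a heat conductor with memory, the flux depends on the history of the temperature gradient \cite{Nu}. When the kernel is a sum of exponentials, finitely many auxiliary fields carry this history, and the model becomes a parabolic equation coupled to ordinary differential equations. The coupling is of second order in space and the auxiliary fields are not smoothed. The state operator $A$ therefore has a noncompact resolvent. This paper asks how accurately the optimal stabilizing feedback for such a system can be computed from finite-dimensional models.

Memory is an obstruction to null controllability \cite{GuIm,IvPa}, so stabilization is the natural goal. Akram and Mitra \cite{AkMi} stabilized a Burgers equation with memory, and Khan, Mahajan and Rodrigues \cite{KhMaRo} constructed explicit output feedbacks for parabolic equations with memory. Sistla, Akram, Mitra and Natarajan \cite{SAMN} extended the approximation method of Banks and Kunisch \cite{BaKu} to a heat equation with one exponential kernel. Sistla and Natarajan \cite{SN} then treated advection on an insulated interval. Their main result, \cite[Theorem 4.4]{SN}, assumes a non-orthogonality condition on the actuator. It states that the Galerkin Riccati operators $\Pi_n$ converge strongly, that the gains $K_n$ converge in norm, and that these gains achieve the prescribed decay rate for large $n$. Natarajan and Paunonen \cite{NaPa} use filters to design Galerkin based controllers for unbounded inputs and outputs, and observe that their method covers such memory systems. These Galerkin results hold for sufficiently large $n$ and give no rate.

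For parabolic equations without memory, rates are known from the work of Kroller and Kunisch \cite{KrKu}, Lasiecka and Triggiani \cite[Chapter 4]{LaTr}, Badra and Raymond \cite{BaRa}, and Akram, Mitra, Nataraj and Ramaswamy \cite{AMNR}. These estimates start from an approximation of the resolvent or the semigroup in operator norm. No finite-dimensional scheme provides this when the resolvent is not compact. The introduction of \cite{SAMN} notes that the hypotheses giving rates in \cite{LaTr} could not be verified for the equation with memory.

Our objective is a quantitative version of \cite[Theorem 4.4]{SN}. We allow any bounded Lipschitz domain, any bounded velocity field, finitely many exponentials, and interior or boundary flux control. The weights are coercive, and all components are approximated in the same subspace $H_n\subset H^1$. We assume that a stabilizing gain exists, which is also necessary. The bounds involve the number $h_n$ defined in \eqref{eq:hn}. It tends to zero under the approximation assumption of \cite{SN}. We call a state weight diagonal if it multiplies each component by a positive constant. The contributions are as follows.
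\begin{enumerate}
\item For diagonal weights, the error in the gain is $O(h_n)$, and it equals the best approximation error up to $O(h_n^2)$. On the original equation, with zero initial history, the computed gain has excess cost $O(h_n^4)$. The norm of the error in the Riccati operator tends to an explicit positive number. See Theorem~\ref{thm:main}(a),(c).
\item For every coercive weight, an explicit correction of the Galerkin gain has error $O(h_n)$, see Theorem~\ref{thm:main}(b). Without the correction, convergence can be arbitrarily slow even for the model in \cite{SN}, see Proposition~\ref{prop:slow}.
\item For the model in \cite{SN} with identity weight, we find the leading error term for cosine bases and linear elements, see Theorem~\ref{thm:1d}. In the example of \cite{SN}, the cosine scheme has exact order $n^{-1/2}$. So the power of $h_n$ in the gain estimate cannot be raised. Two extra basis functions improve the error in that example to $O(n^{-3/2})$.
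\end{enumerate}

Two observations drive the proofs. First, the Galerkin scheme integrates the memory equations exactly, so its resolvent does converge in norm on states whose memory component lies in the discrete space. Second, the Riccati operator on the remaining states is given by an integral formula, Lemma~\ref{lem:memory}. We also use several known ideas. These are the change of variable from \cite{SAMN,SN}, the Aubin--Nitsche argument and comparison with the Ritz projection (see \cite{Th}), stability of Galerkin methods under compact perturbations \cite{Sc}, and Kleinman's linearization of the Riccati equation \cite{Kl}.

Section~\ref{sec:model} describes the model and the problem. Section~\ref{sec:prop} reduces the closed-loop resolvent to that of the heat equation. Section~\ref{sec:lqr} proves the main theorem, and Section~\ref{sec:ex} treats the one-dimensional model. Section~\ref{sec:con} concludes. The estimates needed for the heat equation are proved in the appendix.

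\medskip
\noindent{\bf Notations and definitions}. All spaces are complex. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Put $W_0=L^2(\Omega)$ and $W_1=H^1(\Omega)$, with the usual inner products $\ip{\cdot}{\cdot}_0$ and $\ip{\cdot}{\cdot}_1$, and let $W_{-1}$ be the antidual of $W_1$. Define $\Lambda:W_1\to W_{-1}$ by $\ip{\Lambda v}{p}=\ip{v}{p}_1$. For $|r|\le1$, let $W_r$ be the associated Hilbert scale, with norm $\|v\|_r=\|\Lambda^{r/2}v\|_0$. Thus $W_r=H^r(\Omega)$ for $0\le r\le1$. The same symbols are used for vectors of functions. Brackets without a subscript denote the inner product of the state or input space, or a duality pairing. The bounded operators from $X$ to $Y$ form the space $\Lc(X,Y)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the frequency $s$, the approximating subspace and the functions being estimated. Finally,
\[
\sigma=1+|s|,\qquad \Ic[F]=\frac1{2\pi}\int_{\mathbb R}F(i\tau)\,d\tau .
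\]

\section{System model and problem statement}\label{sec:model}

Let $\eta>0$, $\nu\in L^\infty(\Omega;\mathbb R^d)$, and $\gamma_j,\kappa_j>0$ for $1\le j\le N$. The temperature satisfies
\begin{equation}\label{eq:pde}
y_t+\operatorname{div}\Big(\nu y-\eta\nabla y-\sum_{j=1}^N\int_0^t\gamma_je^{-\kappa_j(t-t')}\nabla y(t')\,dt'\Big)=bu
\end{equation}
in the weak sense, with test functions in $W_1$. Thus the boundary is insulated except where the control acts. The input takes values in a Hilbert space $U$, and
\[
b\in\Lc(U,W_{-\theta})\qquad\text{for some }\theta\in[0,1).
\]
Interior control corresponds to $\theta=0$. Any $\theta>1/2$ allows a flux input in $L^2$ of a part of the boundary, and point sources when $d=1$.

Introduce the memory variables by $\dot z_j=-\kappa_jz_j+\gamma_jy$, so that \eqref{eq:pde} corresponds to $z(0)=0$. Let $\gamma$ be the column $(\gamma_j)$, let $\kappa=\operatorname{diag}(\kappa_j)$, and put $\ell z=\eta^{-1}\sum_jz_j$. Define $\Nc\in\Lc(W_0,W_{-1})$ by $\ip{\Nc y}{p}=\ip{\nu y}{\nabla p}_0$, and set
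\[
X_r=W_r\times W_1^N,\qquad X=X_0,\qquad V=X_1,\qquad V'=X_{-1}.
\]
The state $x=(y,z)$ satisfies $\dot x=Ax+Bu$, where $A\in\Lc(V,V')$ and $B\in\Lc(U,X_{-\theta})$ are
\[
Ax=\big(-\eta(\Lambda-I)(y+\ell z)+\Nc y,\ -\kappa z+\gamma y\big),\qquad Bu=(bu,0).
\]
The model in \cite{SN} is the case $\Omega=(0,1)$, $N=1$, constant $\nu>0$, $U=\mathbb C$ and $\theta=0$.

Fix $\omega>0$. Write $A_\omega=A+\omega I$, and $A_K=A_\omega+BK$ for $K\in\Lc(X,U)$. Young's inequality gives
\begin{equation}\label{eq:garding}
-\Re\ip{A_Kx}{x}\ge\tfrac\eta2\|x\|_V^2-C\|x\|_X^2\qquad\forall x\in V .
\end{equation}
We use the standard consequences of this inequality. The part of $A_K$ in $X$ generates an analytic semigroup, its domain is dense in $V$, and $s$ is in its resolvent set exactly when $s-A_K:V\to V'$ is bijective. We call $K$ \emph{stabilizing} if this semigroup is exponentially stable. This is equivalent to the resolvent set containing $\{\Re s\ge0\}$. It means that $K$ gives the system a decay rate greater than $\omega$, as required in \cite[Problem 2.1]{SN}.

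\begin{framed}
\begin{problem}\label{prob}
Suppose that a stabilizing gain exists. Compute one from a finite-dimensional Riccati equation, and bound its distance from the LQR optimal gain and its excess cost in terms of the approximating subspace.
\end{problem}
\end{framed}

In the setting of \cite{SN}, a stabilizing gain exists under the hypotheses of \cite[Theorem 3.9]{SN}, which are assumed in \cite[Theorem 4.4]{SN}.

\section{Properties of the state operator $A$ and control operator $B$}\label{sec:prop}

In Section~\ref{sec:split} we separate the heat operator from the memory dynamics. In Section~\ref{sec:res} we use this splitting to estimate the closed-loop resolvent. Constants in this section may depend on $K$.

\subsection{Splitting of the state operator}\label{sec:split}

Let $M=-\kappa-\gamma\ell$ and $M_\omega=M+\omega I$. Conjugation by $\operatorname{diag}(\gamma_j^{1/2})$ makes $M$ symmetric and negative definite. Denote its largest eigenvalue by $-\omega_0$. For $N=1$ this gives $\omega_0=\kappa+\gamma/\eta$.

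Put $\iota_1w=(w,0)$ and $\iota_2z=(-\ell z,z)$. Every $x=(y,z)\in V'$ can be written as
\[
x=\iota_1w+\iota_2z,\qquad w=y+\ell z,
\]
and $x\mapsto(w,z)$ is an isomorphism of each $X_r$. For right-hand sides we write $f=\iota_1f_1+\iota_2f_2$. Comparing components gives, for $x\in V$,
\begin{equation}\label{eq:split}
A_Kx=\iota_1(-\eta\Lambda w+\Cc_Kx)+\iota_2(M_\omega z+\gamma w),
\end{equation}
where
\[
\Cc x=(\eta+\omega)w+\Nc y+\ell(Mz+\gamma w),\qquad \Cc_K=\Cc+bK .
\]
Let $Y$ be the space of all $\varphi=g+\Nc v+bu$ with $g\in W_0$, $v\in W_1$ and $u\in U$. Its norm is the infimum of $\|g\|_0+\|v\|_1+\|u\|_U$ over these representations. The embedding $Y\subset W_{-1}$ is compact, because $W_1\subset W_0$ and $W_{-\theta}\subset W_{-1}$ are compact. From the definitions,
\begin{equation}\label{eq:C}
\|\Cc x\|_{-1}\lesssim\|y\|_0+\|z\|_0,\qquad \|\Cc_Kx\|_{-1}\lesssim\|x\|_X,\qquad \|\Cc_Kx\|_Y\lesssim\|x\|_V .
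\end{equation}
The bound on decay rates in \cite[Remark 3.6]{SN} persists in this setting.

\begin{framed}
\begin{proposition}
If a stabilizing gain exists, then $\omega<\omega_0$.
\end{proposition}
\end{framed}

\begin{proof}
Let $Ma=-\omega_0a$ with $|a|=1$, and let $(\phi_k)$ be orthonormal in $W_1$. Then $x_k=\iota_2(a\phi_k)$ tends weakly to zero in $V$, and $\|x_k\|_V\ge1$. By \eqref{eq:split}, $(A_K-\omega+\omega_0)x_k=\iota_1\Cc_Kx_k$. This tends to zero in $V'$, since $\Cc_K:V\to W_{-1}$ is compact. So $\omega-\omega_0$ is in the spectrum of $A_K$ for every $K$.
\end{proof}

\subsection{The closed-loop resolvent}\label{sec:res}

Let $K$ be stabilizing. For $\Re s\ge0$ define the following operators, whose argument $s$ we usually omit:
\begin{gather*}
G=(s-A_K)^{-1},\qquad E=(s+\eta\Lambda)^{-1},\qquad S=(s-M_\omega)^{-1},\\
Lw=\iota_1w+\iota_2S\gamma w,\qquad T=LE\Cc_K .
\end{gather*}
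Since $\omega<\omega_0$, we have $\|S\|\lesssim\sigma^{-1}$. Hence
\begin{equation}\label{eq:L}
\|Lw\|_X\lesssim\|w\|_0+\sigma^{-1}\|w\|_1,\qquad\|Lw\|_V\lesssim\|w\|_1 .
\end{equation}
With Lemma~\ref{lem:heat}(a) and \eqref{eq:C}, this gives, for $0\le r\le1$,
\begin{equation}\label{eq:T}
\begin{aligned}
\sigma^{1/2}\|LE\varphi\|_X+\|LE\varphi\|_V&\lesssim\sigma^{(r-1)/2}\|\varphi\|_{-r},\\
\sigma^{1/2}\|Tx\|_X+\|Tx\|_V&\lesssim\|x\|_X .
\end{aligned}
\end{equation}
By \eqref{eq:split}, the equation $(s-A_K)x=f$ is equivalent to
\begin{equation}\label{eq:wz}
w=E(f_1+\Cc_Kx),\qquad z=S(f_2+\gamma w),
\end{equation}
that is, to
\begin{equation}\label{eq:fix}
x=LEf_1+\iota_2Sf_2+Tx .
\end{equation}

\begin{framed}
\begin{proposition}\label{prop:res}
Let $K$ be stabilizing and $\Re s\ge0$. Then $I-T$ is invertible on $X$ and on $V$, with inverse $I+G\iota_1\Cc_K$. For $0\le r\le1$,
\begin{equation}\label{eq:G}
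\sigma^{1/2}\|Gf\|_X+\|Gf\|_V\lesssim\sigma^{(r-1)/2}\|f\|_{X_{-r}} .
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
If $x=Tx$, then $x\in V$ and $(s-A_K)x=0$, so $x=0$. Equation \eqref{eq:fix} gives $(I-T)G\iota_1\Cc_K=T$, which proves the formula for the inverse. Its norm in $\Lc(X)$ is bounded for bounded $s$ by continuity, and for large $|s|$ by \eqref{eq:T}. Now \eqref{eq:fix} and \eqref{eq:T} give the bound in $X$. Inserting that bound in the right side of \eqref{eq:fix} gives the bound in $V$.
\end{proof}

\section{LQR controller design}\label{sec:lqr}

From now on we assume that a stabilizing gain exists. Let $Q\in\Lc(X)$ and $R\in\Lc(U)$ be self-adjoint and coercive. We call $Q$ \emph{diagonal} if $Q(y,z)=(q_0y,Q_zz)$, where $Q_z=\operatorname{diag}(q_1,\dots,q_N)$ and all $q_j$ are positive numbers. For $\dot x=A_\omega x+Bu$ with $x(0)=x^0$, consider the cost
\[
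J(u,x^0)=\int_0^\infty\big(\ip{Qx}{x}+\ip{Ru}{u}\big)\,dt .
\]
We write $J_{K'}(x^0)$ for the cost of the feedback $u=K'x$.

We use the following result \cite[Theorems 2.2.1 and 2.2.2]{LaTr}. Suppose that $A_\omega$ generates an analytic semigroup, that $(\lambda-A_\omega)^{-\vartheta}B\in\Lc(U,X)$ for a large $\lambda$ and some $\vartheta<1$, that every initial state admits a finite cost, and that $Q$ is coercive. Then the minimal cost is $\ip{\Pi x^0}{x^0}$, where $\Pi\in\Lc(X)$ is a nonnegative solution of
\begin{equation}\label{eq:are}
A_\omega^*\Pi+\Pi A_\omega-\Pi BR^{-1}B^*\Pi+Q=0 .
\end{equation}
The gain $K_\infty=-R^{-1}B^*\Pi$ is bounded, stabilizing and optimal. If $B\in\Lc(U,X)$, then $\Pi$ is the only nonnegative solution. Here any $\vartheta\in(1/2,1)$ works, since \eqref{eq:garding} gives $\|(\lambda-A_\omega)^{-1}B\|_{\Lc(U,X)}\lesssim\lambda^{-1/2}$ for large $\lambda$.

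In the rest of the paper $K=K_\infty$, and $G$, $T$ and $\Cc_K$ refer to this gain. Put $Q_K=Q+K^*RK$. By Plancherel's theorem,
\begin{equation}\label{eq:Pi}
\ip{\Pi f}{\tilde f}=\Ic\big[\ip{Q_KGf}{G\tilde f}\big].
\end{equation}
By \eqref{eq:G}, the integrand is at most $C\sigma^{(\theta-3)/2}\|f\|_{X_{-\theta}}\|\tilde f\|_{V'}$, and this is integrable. So $\Pi$ extends to bounded maps $X_{-\theta}\to V$ and $V'\to X$. Since $\Pi B=-K^*R$, we get $K^*\in\Lc(U,V)$, and therefore
\begin{equation}\label{eq:Kweak}
\|Kx\|_U\lesssim\|x\|_{V'} .
\end{equation}
Also, $K:X\to U$ is compact, because $B:U\to V'$ is compact. The Lyapunov equation for $\Pi$ extends by density from the domain of $A_K$ to
\begin{equation}\label{eq:lyap}
\ip{\Pi A_Kx}{\tilde x}+\ip{x}{\Pi A_K\tilde x}+\ip{Q_Kx}{\tilde x}=0\qquad\forall x,\tilde x\in V .
\end{equation}
The next lemma describes $\Pi$ on the memory variables.

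\begin{framed}
\begin{lemma}\label{lem:memory}
For $\zeta\in W_1^N$ and $f\in V'$,
\[
\ip{\iota_2\zeta}{\Pi f}=\Ic\big[\ip{(Q+\Pi\iota_1\Cc)\iota_2S\zeta}{Gf}\big].
\]
If $N=1$, the right side equals $\ip{(Q+\Pi\iota_1\Cc)\iota_2\zeta}{G(s_0)f}$, where $s_0=\omega_0-\omega$.
\end{lemma}
\end{framed}

\begin{proof}
All three expressions are continuous in $f\in V'$, so we may take $f$ in the domain of $A_K$. Put $x(t)=\iota_2e^{M_\omega t}\zeta$ and $\tilde x(t)=e^{A_Kt}f$. By \eqref{eq:split}, $\dot x=A_Kx-\iota_1\Cc x-BKx$. From \eqref{eq:lyap} and $\Pi BK=-K^*RK$ we get
\[
\frac d{dt}\ip{\Pi x}{\tilde x}=-\ip{(Q+\Pi\iota_1\Cc)x}{\tilde x}.
\]
Integrate over $(0,\infty)$ and apply Plancherel's theorem. For $N=1$, use instead that $e^{M_\omega t}=e^{-s_0t}$.
\end{proof}

\subsection{Finite-dimensional approximations}

Let $H_n\subset W_1$ be finite-dimensional, and give $V_n=H_n\times H_n^N$ the norm of $X$. Let $\pi_n$ be the $W_1$-orthogonal projection onto $H_n$. Let $P_n$ be the $X$-orthogonal projection onto $V_n$, extended to $V'$ by $\ip{P_nf}{v}=\ip{f}{v}$ for $v\in V_n$. We also need the orthogonal projection
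\[
\Pt(y,z)=(y,\pi_nz),
\]
which discretizes only the memory variables. Note that $P_n\Pt=P_n$. As in \cite{SN}, put $A_{\omega,n}=P_nA_\omega|_{V_n}$, $B_n=P_nB$ and $Q_n=P_nQ|_{V_n}$, and consider
\begin{equation}\label{eq:aren}
A_{\omega,n}^*\Pi_n+\Pi_nA_{\omega,n}-\Pi_nB_nR^{-1}B_n^*\Pi_n+Q_n=0 .
\end{equation}
We measure the quality of $H_n$ by
\begin{equation}\label{eq:hn}
h_n=\sup_{\|\varphi\|_Y\le1}\|(I-\pi_n)\Lambda^{-1}\varphi\|_1 .
\end{equation}
For example, if $\Lambda^{-1}\in\Lc(Y,H^2(\Omega))$, then linear elements on shape-regular meshes have $h_n$ bounded by a multiple of the mesh size. We do not assume such regularity. For $\rho=(I-\pi_n)v$ we have $\|\rho\|_0^2=\ip{\rho}{(I-\pi_n)\Lambda^{-1}\rho}_1$, so
\begin{equation}\label{eq:AN}
\|(I-\pi_n)v\|_0\le h_n\|(I-\pi_n)v\|_1\qquad\forall v\in W_1 .
\end{equation}

\begin{framed}
\begin{assumption}\label{as}
For every $v\in W_1$, $\|(I-\pi_n)v\|_1\to0$ as $n\to\infty$.
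\end{assumption}
\end{framed}

This is \cite[Assumption 4.1]{SN}. It implies $h_n\to0$, because $Y\subset W_{-1}$ is compact. Below we write $h=h_n$ and assume $h\le1$. The phrase ``$h$ is small'' means that $h$ is below a threshold independent of $H_n$.

\subsection{Convergence of the resolvents}

Let $E_n\varphi\in H_n$ be the Galerkin approximation of $E\varphi$, as defined in the appendix. Put
\[
T_n=LE_n\Cc_K,\qquad F_n=A_{\omega,n}+B_nK|_{V_n}.
\]
The operator $T_n$ acts on all of $X$. By Lemma~\ref{lem:heat}(a), the bounds \eqref{eq:T} also hold for $E_n$ and $T_n$.

Suppose that $f_2\in H_n^N$ and $x_n=\iota_1w_n+\iota_2z_n\in V_n$. Since $\iota_2H_n^N\subset V_n$, the projection $P_n$ does not alter the second term in \eqref{eq:split}. Hence $(s-F_n)x_n=P_nf$ is equivalent to $w_n=E_n(f_1+\Cc_Kx_n)$ and $z_n=S(f_2+\gamma w_n)$, that is, to
\begin{equation}\label{eq:fixn}
x_n=LE_nf_1+\iota_2Sf_2+T_nx_n .
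\end{equation}

We use two classes of right-hand sides, each with an exponent $r$:
\[
\Dc_0=\{f\in\Pt X:\|f\|_X\le1\}\quad(r=0),\qquad \Dc_B=\{Bu:\|u\|_U\le1\}\quad(r=\theta).
\]
In both classes, $f_2\in H_n^N$ and $\|f_1\|_Y+\|f\|_{X_{-r}}\lesssim1$. Let $x=Gf$, and let $m$ be the quantity in Lemma~\ref{lem:heat}(b). Lemma~\ref{lem:heat}(a), \eqref{eq:C} and \eqref{eq:G} give
\begin{equation}\label{eq:m}
m(f_1)\lesssim\sigma^{r/2},\qquad m(\Cc_Kx)\lesssim\|x\|_V+\sigma^{1/2}\|x\|_X\lesssim\sigma^{(r-1)/2}.
\end{equation}
Put $e=(E-E_n)(f_1+\Cc_Kx)$. By \eqref{eq:wz}, $(I-\pi_n)e=(I-\pi_n)w$. Lemma~\ref{lem:heat}(b) yields
\begin{equation}\label{eq:e}
\|(I-\pi_n)w\|_1\lesssim h\sigma^{r/2},\qquad
\sigma^{1/2}\|e\|_{-1}+\|e\|_0+\sigma^{-1/2}\|\pi_ne\|_1\lesssim h^2\sigma^{r/2}.
\end{equation}
These estimates do not use $f_2\in H_n^N$, so they hold with $r=0$ whenever $\|f\|_X\le1$.

\begin{framed}
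\begin{proposition}\label{prop:stab}
If $h$ is small, then $G_n=(s-F_n)^{-1}P_n$ exists for $\Re s\ge0$, and
\begin{equation}\label{eq:Gn}
\|(I-T_n)^{-1}\|_{\Lc(X)}\lesssim1,\qquad\|G_n\|_{\Lc(X)}\lesssim\sigma^{-1},\qquad\|G_nB\|_{\Lc(U,X)}\lesssim\sigma^{\theta/2-1}.
\end{equation}
For $f\in\Dc_0\cup\Dc_B$,
\begin{equation}\label{eq:first}
\|Gf-G_nf\|_X\lesssim\sigma^{r/2}\big(\min\{h^2,\sigma^{-1}\}+h\sigma^{-1}\big)\lesssim h\sigma^{(r-1)/2}.
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
By \eqref{eq:T}, there is a $\sigma_*$ independent of $H_n$ such that $\|T_n\|_{\Lc(X)}\le1/2$ for $\sigma\ge\sigma_*$. For $\sigma\le\sigma_*$, Lemma~\ref{lem:heat}(a),(b) and \eqref{eq:C} give
\[
\|(T-T_n)x\|_V\lesssim\|(E-E_n)\Cc_Kx\|_1\lesssim h\|x\|_V .
\]
On this compact set of frequencies, $(I-T)^{-1}$ is bounded in $\Lc(V)$ by Proposition~\ref{prop:res}. So for small $h$, $I-T_n$ has a uniformly bounded inverse on $V$. Since $T_n:X\to V$ is uniformly bounded, $I+(I-T_n)^{-1}T_n$ is a uniformly bounded inverse on $X$.

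Taking $f=0$ in \eqref{eq:fixn} shows that $s-F_n$ is injective, hence invertible. The other bounds in \eqref{eq:Gn} follow from \eqref{eq:fixn} and \eqref{eq:T}, with $f\in V_n$ and $f=Bu$.

Let $x=Gf$ and $x_n=G_nf$. Subtracting \eqref{eq:fixn} from \eqref{eq:fix} gives
\begin{equation}\label{eq:diff}
x-x_n=(I-T_n)^{-1}Le .
\end{equation}
By \eqref{eq:L} and \eqref{eq:e}, $\|x-x_n\|_X\lesssim\sigma^{r/2}(h^2+h\sigma^{-1})$. We also have
\begin{equation}\label{eq:size}
\|x\|_X+\|x_n\|_X\lesssim\sigma^{r/2-1}.
\end{equation}
The smaller of these two bounds gives \eqref{eq:first}.
\end{proof}

\subsection{Convergence of $\Pi_n$ and of the gains}

We first treat the memory states that the scheme does not resolve. For diagonal $Q$, define
\[
\Sigma=\int_0^\infty e^{M_\omega^*t}Q_ze^{M_\omega t}\,dt=\Ic[S^*Q_zS],\qquad \Pm(y,z)=(0,\Sigma z).
\]
Operator norms without a subscript are taken with respect to the norms of $X$ and $U$.

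\begin{framed}
\begin{proposition}\label{prop:unres}
Let $\zeta\in W_1^N$ satisfy $\pi_n\zeta=0$ and $\|\zeta\|_1\le1$. Then, for $f\in V'$,
\begin{equation}\label{eq:unres}
\Big|\ip{(0,\zeta)}{\Pi f}-\Ic\big[\ip{Q(0,S\zeta)}{Gf}\big]\Big|\lesssim h\|f\|_{V'} .
\end{equation}
If $Q$ is diagonal, then
\begin{equation}\label{eq:tail}
\|K(I-\Pt)\|+\|(\Pi-\Pm)(I-\Pt)\|\lesssim h .
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
By \eqref{eq:AN}, $\|\zeta\|_0\le h$. Hence $\|\iota_2\zeta-(0,\zeta)\|_X\lesssim h$. Using also \eqref{eq:C},
\[
\|\iota_2S\zeta-(0,S\zeta)\|_X+\|\Pi\iota_1\Cc\iota_2S\zeta\|_X\lesssim h\sigma^{-1}.
\]
Since $\|\Pi f\|_X\lesssim\|f\|_{V'}$ and $\|Gf\|_X\lesssim\sigma^{-1/2}\|f\|_{V'}$, Lemma~\ref{lem:memory} gives \eqref{eq:unres}.

Let $Q$ be diagonal, and let $\|f\|_X\le1$ or $f\in\Dc_B$. By \eqref{eq:wz} and $\pi_n\zeta=0$,
\[
\ip{Q(0,S\zeta)}{Gf}=\ip{Q_zS\zeta}{Sf_2}_1+\ip{Q_zS\zeta}{S\gamma(I-\pi_n)w}_1 .
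\]
The last term is $O(h\sigma^{r/2-2})$ by \eqref{eq:e}. Thus $\ip{(0,\zeta)}{\Pi f}=\ip{\Sigma\zeta}{f_2}_1+O(h)$. For $\|f\|_X\le1$, this is the bound for $\Pi-\Pm$. For $f=Bu$ we have $f_2=0$ and $\Pi f=-K^*Ru$, which gives the bound for $K$.
\end{proof}

Next we compare the costs of the fixed gain $K$ in the exact and discrete systems. Put
\[
\varepsilon_n=h_n^2\ \text{ if $Q$ is diagonal},\qquad\varepsilon_n=h_n\ \text{ otherwise}.
\]

\begin{framed}
\begin{proposition}\label{prop:cost}
If $h$ is small, $f\in\Dc_0\cup\Dc_B$ and $\tilde f\in\Dc_0$, then
\[
\Big|\ip{\Pi f}{\tilde f}-\Ic\big[\ip{Q_KG_nf}{G_n\tilde f}\big]\Big|\lesssim\varepsilon_n .
\]
\end{proposition}
\end{framed}

\begin{proof}
Let $x=Gf$ and $x_n=G_nf$. A tilde marks the corresponding quantities for $\tilde f$, whose exponent is $0$. By \eqref{eq:first} and \eqref{eq:size},
\[
|\ip{Q_Kx}{\tilde x}-\ip{Q_Kx_n}{\tilde x_n}|\lesssim h\sigma^{(r-3)/2}.
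\]
This is integrable because $r<1$. With \eqref{eq:Pi}, it proves the claim for general $Q$. Now let $Q$ be diagonal, and put $\delta=h^2\sigma^{(r-1)/2}$.

\emph{Step 1: the leading part of the error.} By \eqref{eq:e},
\[
\|\Pt Le\|_{V'}\lesssim\|e\|_{-1}+\sigma^{-1}\|\pi_ne\|_1\lesssim\delta,\qquad
\|(I-\Pt)Le\|_X\lesssim h\sigma^{r/2-1}.
\]
Apply \eqref{eq:Kweak} to the first part and \eqref{eq:tail} to the second. This gives $\|KLe\|_U\lesssim\delta$. Also $\|\Cc Le\|_{-1}\lesssim\|e\|_0\lesssim\sigma^{1/2}\delta$ by \eqref{eq:C}. From \eqref{eq:diff} and \eqref{eq:T} we obtain
\[
x-x_n=Le+g,\qquad g=(I-T_n)^{-1}LE_n\Cc_KLe,\qquad\|g\|_X\lesssim\delta .
\]
Write $g=\iota_1g_1+\iota_2g_2$. Then $w-w_n=e+g_1$ and $z-z_n=S\gamma e+g_2$. Moreover $(I-\pi_n)z=S\gamma(I-\pi_n)w$. Therefore
\begin{equation}\label{eq:second}
\begin{gathered}
\|w-w_n\|_{-1}+\|z-z_n\|_0+\|\pi_nz-z_n\|_1+\|K(x-x_n)\|_U\lesssim\delta,\\
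\|(I-\pi_n)z\|_1\lesssim h\sigma^{r/2-1}.
\end{gathered}
\end{equation}

\emph{Step 2: terms that contain $z$ or $K$.} We have
\begin{align*}
\ip{Q_Kx}{\tilde x}={}&q_0\ip{w}{\tilde w}_0-q_0\ip{w}{\ell\tilde z}_0-q_0\ip{\ell z}{\tilde w}_0+q_0\ip{\ell z}{\ell\tilde z}_0+\ip{RKx}{K\tilde x}\\
&+\ip{Q_z\pi_nz}{\pi_n\tilde z}_1+\ip{Q_z(I-\pi_n)z}{(I-\pi_n)\tilde z}_1 .
\end{align*}
The last term is $O(h^2\sigma^{r/2-2})$, and its discrete counterpart vanishes. In the five middle terms, replace one factor at a time by its discrete counterpart. Estimate the difference by \eqref{eq:second} and the other factor by \eqref{eq:size}. The differences $w-w_n$ and $\tilde w-\tilde w_n$ are paired with memory variables, so their $W_{-1}$ norms suffice. Each replacement changes the term by $O(h^2\sigma^{(r-3)/2})$.

\emph{Step 3: the term $\ip{w}{\tilde w}_0$.} Write $w=Ef_1+v$ and $w_n=E_nf_1+v_n$, where $v=E\Cc_Kx$ and $v_n=E_n\Cc_Kx_n$. Then $v-v_n=(E-E_n)\Cc_Kx+g_1$. Lemma~\ref{lem:heat}, \eqref{eq:m} and \eqref{eq:size} give
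\begin{align*}
\|Ef_1\|_0+\|E_nf_1\|_0&\lesssim\sigma^{r/2-1},&\|(E-E_n)f_1\|_0&\lesssim h^2\sigma^{r/2},\\
\|v\|_0+\|v_n\|_0&\lesssim\sigma^{(r-3)/2},&\|v-v_n\|_0&\lesssim h^2\sigma^{(r-1)/2}.
\end{align*}
So each product in $\ip{w}{\tilde w}_0$ that contains $v$ or $\tilde v$ differs from its discrete counterpart by $O(h^2\sigma^{(r-3)/2})$. All errors so far have integral $O(h^2)$. What remains is $\ip{Ef_1}{E\tilde f_1}_0-\ip{E_nf_1}{E_n\tilde f_1}_0$, whose integral is $O(h^2)$ by Lemma~\ref{lem:heat}(c).
\end{proof}

We can now state the main result, which solves Problem~\ref{prob}. Part (a) contains the conclusions of \cite[Theorem 4.4]{SN} about the approximations.

\begin{framed}
\begin{theorem}\label{thm:main}
Consider the system of Section~\ref{sec:model}. Suppose that a stabilizing gain exists and that $Q$ and $R$ are bounded, self-adjoint and coercive. There are constants $h_*,C>0$, independent of $H_n$, for which the following holds whenever $h_n\le h_*$.

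Equation \eqref{eq:aren} has a unique nonnegative solution $\Pi_n$. With $K_n=-R^{-1}B_n^*\Pi_n$, all eigenvalues of $\widehat F_n=A_{\omega,n}+B_nK_n$ have negative real part. Moreover:
\begin{enumerate}
\item[(a)] With $\varepsilon_n=h_n^2$ for diagonal $Q$ and $\varepsilon_n=h_n$ otherwise,
\begin{gather}
\|\Pi_nP_n-\Pt\Pi\Pt\|+\|K_nP_n-K_\infty\Pt\|\le C\varepsilon_n,\label{eq:main}\\
\|K_nP_n-K_\infty\|\le\inf_{K'\in\Lc(V_n,U)}\|K'P_n-K_\infty\|+C\varepsilon_n.\label{eq:best}
\end{gather}
Under Assumption~\ref{as}, $\Pi_nP_n\to\Pi$ strongly, $K_nP_n\to K_\infty$ in norm, and $K_nP_n$ is stabilizing for large $n$.
\item[(b)] For $x=(y,z)$, define the corrected gain
\[
\widehat K_nx=K_nP_nx-R^{-1}B_n^*\int_0^\infty e^{\widehat F_n^*t}P_nQ\big(0,e^{M_\omega t}(I-\pi_n)z\big)\,dt .
\]
It is stabilizing, and for all $x^0\in X$,
\[
\|\widehat K_n-K_\infty\|\le Ch_n,\qquad0\le J_{\widehat K_n}(x^0)-\ip{\Pi x^0}{x^0}\le Ch_n^2\|x^0\|_X^2 .
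\]
\item[(c)] If $Q$ is diagonal, then $\widehat K_n=K_nP_n$ and
\begin{equation}\label{eq:Pinorm}
\|\Pi_nP_n+\Pm(I-\Pt)-\Pi\|\le Ch_n,\qquad\big|\,\|\Pi_nP_n-\Pi\|-\|\Sigma\|\,\big|\le Ch_n .
\end{equation}
In addition, for $x^0\in\Pt X$, and in particular for $x^0=(y^0,0)$ with $y^0\in L^2(\Omega)$,
\begin{equation}\label{eq:h4}
0\le J_{K_nP_n}(x^0)-\ip{\Pi x^0}{x^0}\le Ch_n^4\|x^0\|_X^2 .
\end{equation}
\end{enumerate}
\end{theorem}
\end{framed}

For $N=1$, the integral in (b) is $(\omega_0-\omega-\widehat F_n^*)^{-1}P_nQ(I-\Pt)x$, so the correction needs only one resolvent of the closed-loop matrix. If also $Q=I$, then $\|\Sigma\|=1/(2(\omega_0-\omega))$.

\begin{proof}
\emph{Step 1: construction of $\Pi_n$.} For $Z\in\Lc(V_n)$, let $\Psi_n(Z)=\Ic[G_n^*ZG_n]|_{V_n}$. This is the solution $\Theta$ of $F_n^*\Theta+\Theta F_n+Z=0$. By \eqref{eq:Gn},
\begin{equation}\label{eq:Psi}
\|\Psi_n(Z)\|+\|B_n^*\Psi_n(Z)\|\lesssim\|Z\| .
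\end{equation}
Let $\bar K=K|_{V_n}$ and $\Theta_n=\Psi_n(Q_n+\bar K^*R\bar K)$. Proposition~\ref{prop:cost} says that
\begin{equation}\label{eq:Theta}
\|\Theta_nP_n-\Pt\Pi\Pt\|+\|B_n^*\Theta_nP_n+RK\Pt\|\lesssim\varepsilon_n .
\end{equation}
In particular, $D_0=-R^{-1}B_n^*\Theta_n-\bar K$ has norm $O(\varepsilon_n)$. For small $h$, \eqref{eq:Psi} shows that
\[
D\longmapsto D_0+R^{-1}B_n^*\Psi_n(D^*RD)
\]
is a contraction of the ball $\|D\|\le2\|D_0\|$ in $\Lc(V_n,U)$. Let $D$ be its fixed point, and set $\Pi_n=\Theta_n-\Psi_n(D^*RD)$. Then $\Pi_n$ is self-adjoint, $K_n=-R^{-1}B_n^*\Pi_n=\bar K+D$, and
\[
F_n^*\Pi_n+\Pi_nF_n+Q_n+\bar K^*R\bar K-D^*RD=0 .
\]
Substituting $F_n=A_{\omega,n}+B_n\bar K$, $\Pi_nB_n=-K_n^*R$ and $D=K_n-\bar K$ gives \eqref{eq:aren}.

For small $h$, the operator
\begin{equation}\label{eq:Fhat}
s-\widehat F_n=(s-F_n)(I-G_nBD)
\end{equation}
is invertible for $\Re s\ge0$, so $\widehat F_n$ is stable. Equation \eqref{eq:aren} can be written as $\widehat F_n^*\Pi_n+\Pi_n\widehat F_n+Q_n+K_n^*RK_n=0$, and hence $\Pi_n\ge0$. Since $Q_n$ is coercive, this form of the equation also shows that every nonnegative solution is stabilizing. A matrix Riccati equation has at most one stabilizing solution, so $\Pi_n$ is unique.

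\emph{Step 2: error in the gains.} Estimate \eqref{eq:main} follows from \eqref{eq:Theta}, \eqref{eq:Psi} and $\|D\|\lesssim\varepsilon_n$. For any $K'\in\Lc(V_n,U)$ we have $K(I-\Pt)=(K-K'P_n)(I-\Pt)$, and \eqref{eq:best} follows. Under Assumption~\ref{as}, $\Pt\to I$ strongly. Since $K$ is compact, $\|K(I-\Pt)\|\to0$. This proves the two limits in (a).

Since $\widehat K_n\Pt=K_nP_n$, estimate \eqref{eq:main} gives $\|(\widehat K_n-K)\Pt\|\lesssim h$. Let $\zeta$ be as in Proposition~\ref{prop:unres}, and let $\|u\|_U\le1$. By Plancherel's theorem and \eqref{eq:unres},
\begin{align*}
-\ip{R\widehat K_n(0,\zeta)}{u}&=\Ic\big[\ip{Q(0,S\zeta)}{(s-\widehat F_n)^{-1}B_nu}\big],\\
-\ip{RK(0,\zeta)}{u}&=\Ic\big[\ip{Q(0,S\zeta)}{GBu}\big]+O(h).
\end{align*}
By \eqref{eq:Fhat}, \eqref{eq:Gn} and \eqref{eq:first}, $\|(s-\widehat F_n)^{-1}B_n-GB\|\lesssim h\sigma^{(\theta-1)/2}$. Since $\|S\|\lesssim\sigma^{-1}$, the two integrals differ by $O(h)$. Thus $\|\widehat K_n-K\|\lesssim h$.

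\emph{Step 3: stability and cost on the exact system.} Let $K'=K+\Delta\in\Lc(X,U)$, where $\|\Delta\|\sup_{\Re s\ge0}\|GB\|\le1/2$. Then $s-A_{K'}=(s-A_K)(I-GB\Delta)$ is bijective from $V$ to $V'$ for $\Re s\ge0$. So $K'$ is stabilizing. This proves the stabilization claims in (a) and (b).

By \eqref{eq:lyap} and $\Pi B=-K^*R$, for $x\in V$,
\[
2\Re\ip{\Pi A_{K'}x}{x}+\ip{Qx}{x}+\ip{RK'x}{K'x}=\ip{R\Delta x}{\Delta x}.
\]
Integrate along $x(t)=e^{A_{K'}t}x^0$, first for $x^0$ in the domain of $A_{K'}$ and then by density. The Laplace transform of $\Delta x$ is $(I-\Delta GB)^{-1}\Delta Gx^0$. Therefore
\begin{equation}\label{eq:gap}
0\le J_{K'}(x^0)-\ip{\Pi x^0}{x^0}=\int_0^\infty\ip{R\Delta x}{\Delta x}\,dt\lesssim\Ic\big[\|\Delta Gx^0\|_U^2\big].
\end{equation}
With $K'=\widehat K_n$ and \eqref{eq:G}, this completes (b).

\emph{Step 4: diagonal weights.} If $Q$ is diagonal, then $Q(0,e^{M_\omega t}(I-\pi_n)z)$ is orthogonal to $V_n$. Hence $\widehat K_n=K_nP_n$. The operator $\Pi-\Pm$ is self-adjoint and $\Pm$ commutes with $\Pt$. So \eqref{eq:tail} gives
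\[
\Pi=\Pt\Pi\Pt+\Pm(I-\Pt)+O(h)
\]
in operator norm. Together with \eqref{eq:main} and $\|\Pm(I-\Pt)\|=\|\Sigma\|$, this proves \eqref{eq:Pinorm}.

Finally, let $x^0\in\Dc_0$ and $\Delta=K_nP_n-K$. Then $\|\Delta\|\lesssim h$, while $\Delta|_{V_n}=D$ has norm $O(h^2)$. By \eqref{eq:Gn} and \eqref{eq:first},
\[
\|\Delta Gx^0\|_U\le\|DG_nx^0\|_U+\|\Delta\|\,\|Gx^0-G_nx^0\|_X\lesssim h^2\sigma^{-1}+h\min\{h^2,\sigma^{-1}\}.
\]
Since $\Ic[\min\{h^4,\sigma^{-2}\}]\lesssim h^2$, estimate \eqref{eq:gap} gives \eqref{eq:h4}.
\end{proof}

\section{The one-dimensional example}\label{sec:ex}

We now take the model of \cite{SN}: $\Omega=(0,1)$, $N=1$, constant $\nu>0$, $U=\mathbb C$ and $b\in L^2(0,1)$. We still assume that a stabilizing gain exists. Primes denote derivatives in the spatial variable $\xi$. If $\Lambda v=g+\Nc p$ with $g\in W_0$ and $p\in W_1$, then $(v'-\nu p)'=v-g$. Hence $\Lambda^{-1}\in\Lc(Y,H^2)$, and
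\begin{equation}\label{eq:h1d}
h_n\lesssim\sup_{\|v\|_{H^2}\le1}\|(I-\pi_n)v\|_1 .
\end{equation}
Write $K_\infty(y,z)=\ip{y}{\alpha}_0+\ip{z}{\beta}_1$, so that $(\alpha,\beta)=-R^{-1}\Pi(b,0)$. Put
\[
s_0=\omega_0-\omega,\qquad\lambda=\omega_0-2\omega,\qquad\hat x=(\hat y,\hat z)=G(s_0)(b,0).
\]

\begin{framed}
\begin{theorem}\label{thm:1d}
In this setting let $Q=I$. Then $\beta,\hat z\in H^2(0,1)$, and the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $H_n=\operatorname{span}\{\cos(j\pi\xi):0\le j\le n\}$, then
\[
\|K_nP_n-K_\infty\|=\frac{c_*}{\sqrt n}+O(n^{-1}),\qquad c_*=\frac{\sqrt2}{\pi R}\big(|\hat z'(0)|^2+|\hat z'(1)|^2\big)^{1/2}.
\]
We have $c_*>0$ if $\lambda$ is not an eigenvalue of $A$ and $\int_0^1b\chi\,d\xi\ne0$ for some solution of
\begin{equation}\label{eq:chi}
2s_0\eta\chi''+(\lambda+\kappa)(\nu\chi'-\lambda\chi)=0 .
\end{equation}
Both conditions hold if $\omega<\omega_0/2$, $b\ge0$ and $b\ne0$.
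\item[(b)] If $H_n$ consists of the continuous piecewise linear functions on the uniform mesh of size $1/n$, then $n\|K_nP_n-K_\infty\|\to\|\beta''\|_0/\sqrt{12}$. The limit is positive if $\lambda$ is not an eigenvalue of $A$ and $b\notin H^1(0,1)$.
\item[(c)] If $\xi$ and $\xi^2$ are added to the basis in (a), then $h_n=O(n^{-1})$. If also $b$ has bounded variation, then $\|K_nP_n-K_\infty\|=O(n^{-3/2})$.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{proof}
By \eqref{eq:main},
\begin{equation}\label{eq:beta}
\|K_nP_n-K_\infty\|=\|(I-\pi_n)\beta\|_1+O(h_n^2).
\end{equation}

\emph{Step 1: structure of $\beta$.} Let $f\in X$, and write $\Pi f=(p,q)$, $x=G(s_0)f=(y,z)$ and $\Pi x=(\tilde p,\tilde q)$. These three vectors lie in $V$. By \eqref{eq:wz},
\begin{equation}\label{eq:z1d}
2s_0z=f_2+\gamma w,\qquad w\in\Lambda^{-1}Y\subset H^2 .
\end{equation}
Here $\iota_2\zeta=(-\zeta/\eta,\zeta)$ and $\eta\,\Cc\iota_2\zeta=-\Nc\zeta-\omega_0\zeta$. So Lemma~\ref{lem:memory} reads
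\begin{equation}\label{eq:q}
\eta\Lambda(q-z)=p-y-\nu\tilde p'-\omega_0\tilde p\in W_0 .
\end{equation}
Thus $q-z\in H^2$, and its derivative vanishes at both ends. Take $f=(b,0)$, for which $f_2=0$, $x=\hat x$ and $q=-R\beta$. We get $\hat z,\beta\in H^2$ and
\begin{equation}\label{eq:ends}
R\beta'(0)=-\hat z'(0),\qquad R\beta'(1)=-\hat z'(1).
\end{equation}

Keep this $f$, so that $(\tilde p,\tilde q)=\Pi\hat x$. Applying \eqref{eq:z1d} and \eqref{eq:q} with $\hat x$ in place of $f$ shows that $\tilde q\in H^2$. Next use \eqref{eq:lyap} for the pair $(v,0)$ and $\hat x$, with $v\in W_1$. Apart from $-\ip{v}{\eta\tilde p-\gamma\tilde q}_1$, every term is bounded by $C\|v\|_0$. Hence $\eta\tilde p-\gamma\tilde q\in H^2$, and so $\tilde p\in H^2$. The right side of \eqref{eq:q} now lies in $H^1$, which gives $R\beta+\hat z\in H^3$.

Put $\mu=1+K\hat x$. Then $(\lambda-A)\hat x=\mu(b,0)$. The second component gives $\gamma\hat y=(\lambda+\kappa)\hat z$, and the first becomes
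\begin{equation}\label{eq:zhat}
\begin{aligned}
-2s_0\eta\hat z''+(\lambda+\kappa)(\nu\hat z'+\lambda\hat z)&=\gamma\mu b&&\text{in }(0,1),\\
2s_0\eta\hat z'&=\nu(\lambda+\kappa)\hat z&&\text{at }\xi=0,1 .
\end{aligned}
\end{equation}
It follows that
\begin{equation}\label{eq:beta2}
\beta''-\frac{\gamma\mu}{2s_0\eta R}\,b\in H^1(0,1).
\end{equation}
If $\lambda$ is not an eigenvalue of $A$, then $\mu\ne0$. Indeed, $\mu=0$ would give $\hat x=0$, and hence $\mu=1$.

\emph{Step 2: cosines.} Let $c_j(g)=\sqrt2\int_0^1g(\xi)\cos(j\pi\xi)\,d\xi$. For $v\in H^2$, two integrations by parts give
\begin{equation}\label{eq:cos}
\|(I-\pi_n)v\|_1^2=\sum_{j>n}\frac{1+j^2\pi^2}{j^4\pi^4}\Big|\sqrt2\big((-1)^jv'(1)-v'(0)\big)-c_j(v'')\Big|^2 .
\end{equation}
By Bessel's inequality, the terms $c_j(v'')$ contribute $O(n^{-1}\|v''\|_0)$ to the norm. In the remaining sum, the mixed term alternates in sign and is of order $n^{-2}$. Therefore
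\[
\|(I-\pi_n)v\|_1=\frac{\sqrt2}{\pi\sqrt n}\big(|v'(0)|^2+|v'(1)|^2\big)^{1/2}+O(n^{-1}\|v\|_{H^2}).
\]
By \eqref{eq:h1d}, $h_n\lesssim n^{-1/2}$. The formula in (a) now follows from \eqref{eq:beta} and \eqref{eq:ends}.

Suppose that $\lambda$ is not an eigenvalue and $c_*=0$. Since $(0,1)$ is an eigenvector of $A$ with eigenvalue $-\kappa$, we have $\lambda+\kappa\ne0$. By \eqref{eq:zhat}, both $\hat z$ and $\hat z'$ vanish at the ends. Multiplying the differential equation by a solution of \eqref{eq:chi} and integrating gives $\mu\int_0^1b\chi\,d\xi=0$. As $\mu\ne0$, this proves the criterion for $c_*>0$. If $\omega<\omega_0/2$, then $\lambda>0$. All eigenvalues of $A$ have nonpositive real part \cite[Theorem 3.1]{SN}, so $\lambda$ is not one of them. The characteristic roots of \eqref{eq:chi} are then real, so that equation has a positive solution. This completes (a).

\emph{Step 3: linear elements.} Here $h_n\lesssim n^{-1}$. Let $d_n(g)$ be the $L^2$ distance from $g$ to the piecewise constants on the mesh. On each cell, the derivative of the nodal interpolant of $\beta$ is the mean of $\beta'$. Hence
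\[
d_n(\beta')\le\|(I-\pi_n)\beta\|_1\le d_n(\beta')+O(n^{-2}).
\]
For smooth $g$, Taylor's formula gives $nd_n(g)\to\|g'\|_0/\sqrt{12}$. This extends to $g\in H^1$ by density, since $nd_n(g)\le\|g'\|_0$. Now (b) follows from \eqref{eq:beta} and \eqref{eq:beta2}.

\emph{Step 4: the enlarged basis.} Given $v\in H^2$, subtract a quadratic polynomial with the same derivatives at $0$ and $1$. This removes the boundary terms in \eqref{eq:cos} and leaves $c_j(v'')$ unchanged for $j\ge1$. So, for the enlarged space,
\[
\|(I-\pi_n)v\|_1^2\lesssim\sum_{j>n}j^{-2}|c_j(v'')|^2 .
\]
This gives $h_n\lesssim n^{-1}$. If $b$ has bounded variation, then so does $\beta''$ by \eqref{eq:beta2}, and $c_j(\beta'')=O(1/j)$. Then \eqref{eq:beta} gives (c).
\end{proof}

The example in \cite[Section 5]{SN} uses the cosine basis with
\[
\eta=\kappa=0.01,\qquad\nu=\gamma=\omega=R=1,\qquad Q=I,\qquad b=10\cdot\mathbf 1_{(0.1,0.7)},
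\]
and its stabilizability is checked there. Since $\omega_0=100.01$, Theorem~\ref{thm:1d} shows that the gain error has exact order $n^{-1/2}$. The cause is advection: by \eqref{eq:ends} and \eqref{eq:zhat}, it gives $\beta$ a nonzero slope at the boundary, where every cosine has slope zero. Linear elements give exact order $n^{-1}$, and the enlarged cosine basis gives $O(n^{-3/2})$. With either of the last two choices, the excess cost for zero initial history is $O(n^{-4})$. These statements are asymptotic, and we do not estimate the size of $c_*$.

The last result shows that the correction in Theorem~\ref{thm:main}(b) is needed for general weights.

\begin{framed}
\begin{proposition}\label{prop:slow}
In the setting of this section, let Assumption~\ref{as} hold, and let $(a_n)$ be any positive sequence tending to zero. There is a self-adjoint coercive $Q$, with $Q-I$ of finite rank and arbitrarily small norm, such that
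\[
\limsup_{n\to\infty}\,a_n^{-1}\|K_nP_n-K_\infty\|=\infty .
\]
\end{proposition}
\end{framed}

\begin{proof}
Since $0$ is an eigenvalue of $A$ \cite[Theorem 3.1]{SN}, stabilizability implies $b\ne0$. Each $I-\pi_n$ has norm one on $W_1$. By the Banach--Steinhaus theorem, the functions $q\in W_1$ satisfying
\[
\sup_n\frac{\|(I-\pi_n)q\|_1}{a_n+h_n}=\infty
\]
form a dense set. Choose one with $\ip{q}{b}_0\ne0$, and put $v=(\gamma q,\eta q)$. In $\ip{A(y,z)}{v}$, the two terms containing $y'$ cancel. So $v$ is in the domain of $A^*$.

Let $\Pi_I$ and $\beta_I$ correspond to the weight $I$. For $\delta>0$, set
\[
\Pi=\Pi_I+\delta\ip{\cdot}{v}v,\qquad Q=-A_\omega^*\Pi-\Pi A_\omega+\Pi BR^{-1}B^*\Pi .
\]
Then $Q-I$ is bounded, self-adjoint, of finite rank and of norm $O(\delta)$. For small $\delta$, $Q$ is coercive and $\Pi$ is the unique nonnegative solution of \eqref{eq:are}. The memory component of its gain is $\beta=\beta_I-cq$, where $c=\delta R^{-1}\gamma\eta\ip{b}{q}_0\ne0$. By \eqref{eq:tail} for the weight $I$,
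\[
\|K_nP_n-K_\infty\|\ge\|(I-\pi_n)\beta\|_1\ge|c|\,\|(I-\pi_n)q\|_1-Ch_n .
\]
The choice of $q$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}

For the systems considered here, the Galerkin Riccati equation is accurate in norm on the states whose memory component it resolves. The error on the remaining memory states has an explicit leading term. For diagonal weights, this gives a gain error of order $h_n$, which is attained in the example of \cite{SN}, and an excess cost $O(h_n^4)$ for zero initial history. For other coercive weights, a correction of the gain recovers the error bound $O(h_n)$.

The proofs use spatially constant diffusion and memory coefficients, a common subspace for all components, and a control operator with $\theta<1$. They do not cover space-dependent kernels or Dirichlet boundary control. We have not tracked how the constants grow as $\omega$ approaches $\omega_0$.

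\appendix
\section{Appendix}

For $\Re s\ge0$ and $\varphi\in W_{-1}$, let $E\varphi=(s+\eta\Lambda)^{-1}\varphi$. Define $E_n\varphi\in H_n$ by
\[
s\ip{E_n\varphi}{p}_0+\eta\ip{E_n\varphi}{p}_1=\ip{\varphi}{p}\qquad\forall p\in H_n .
\]
The following estimates are of a classical type, see \cite{Th}. We prove them in the form needed here, using only \eqref{eq:hn} and \eqref{eq:AN}.

\begin{framed}
\begin{lemma}\label{lem:heat}
Let $\Re s\ge0$ and $h=h_n$.
\begin{enumerate}
\item[(a)] For $0\le r\le1$, $\ \sigma^{1/2}\|E\varphi\|_0+\|E\varphi\|_1\lesssim\sigma^{(r-1)/2}\|\varphi\|_{-r}$. The same holds for $E_n$.
\item[(b)] For $\varphi\in Y$, put $e=(E-E_n)\varphi$ and $m=m(\varphi)=\|\varphi\|_Y+\sigma\|E\varphi\|_0+\sigma\|E_n\varphi\|_0$. Then
\[
\|(I-\pi_n)e\|_1\lesssim hm,\qquad\sigma^{1/2}\|e\|_{-1}+\|e\|_0+\sigma^{-1/2}\|\pi_ne\|_1\lesssim h^2m .
\]
\item[(c)] For $\varphi,\psi\in Y$ independent of $s$,
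\[
\Big|\Ic\big[\ip{E\varphi}{E\psi}_0-\ip{E_n\varphi}{E_n\psi}_0\big]\Big|\le\frac{h^2}{2\eta}\|\varphi\|_Y\|\psi\|_Y .
\]
\end{enumerate}
\end{lemma}
\end{framed}

\begin{proof}
(a) Put $|v|_\sigma=\sigma^{1/2}\|v\|_0+\|v\|_1$. Since $\Re s\ge0$,
\[
|v|_\sigma^2\lesssim\big|s\|v\|_0^2+\eta\|v\|_1^2\big|,\qquad\|v\|_r\le\|v\|_0^{1-r}\|v\|_1^r\le\sigma^{(r-1)/2}|v|_\sigma .
\]
Test the equation for $v=E\varphi$, or for $v=E_n\varphi$, with $v$ itself.

(b) Let $\rho=(I-\pi_n)e=(I-\pi_n)E\varphi$. Since $\eta E\varphi=\Lambda^{-1}(\varphi-sE\varphi)$, we have $\|\rho\|_1\lesssim hm$. By \eqref{eq:AN}, $\|\rho\|_0\lesssim h^2m$. Galerkin orthogonality reads
\begin{equation}\label{eq:orth}
s\ip{e}{p}_0+\eta\ip{\pi_ne}{p}_1=0\qquad\forall p\in H_n .
\end{equation}
Thus $\pi_ne=-sE_n\rho$, and (a) with $r=0$ gives the bounds for $\|e\|_0$ and $\|\pi_ne\|_1$. We also have $\|e\|_0\le\sigma^{-1}m$. Taking the geometric mean of the two bounds gives $\|e\|_0\lesssim h\sigma^{-1/2}m$. For $\|p\|_1\le1$, \eqref{eq:AN} and \eqref{eq:orth} now yield
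\begin{align*}
|\ip{e}{(I-\pi_n)p}_0|&\le h\|e\|_0\lesssim h^2\sigma^{-1/2}m,\\
\sigma|\ip{e}{\pi_np}_0|&\le\|e\|_0+\eta\|\pi_ne\|_1\lesssim h^2\sigma^{1/2}m .
\end{align*}
This proves the bound for $\|e\|_{-1}$.

(c) Expand in eigenfunctions of $\Lambda$, and of its Galerkin restriction to $H_n$. Since $\Ic[|s+a|^{-2}]=1/(2a)$ for $a>0$,
\begin{align*}
2\eta\,\Ic\big[\ip{E\varphi}{E\psi}_0\big]&=\ip{\Lambda^{-1}\varphi}{\Lambda^{-1}\psi}_1,\\
2\eta\,\Ic\big[\ip{E_n\varphi}{E_n\psi}_0\big]&=\ip{\pi_n\Lambda^{-1}\varphi}{\pi_n\Lambda^{-1}\psi}_1 .
\end{align*}
The difference of the right sides is $\ip{(I-\pi_n)\Lambda^{-1}\varphi}{(I-\pi_n)\Lambda^{-1}\psi}_1$, and \eqref{eq:hn} gives the claim.
\end{proof}

\end{document}
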